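\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Sharp Cost Thresholds for Pure Equilibria in Mean-Field SIS Curing Games with Probability Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study players who buy curing rates at a linear cost to protect themselves against a mean-field Susceptible-Infected-Susceptible (SIS) epidemic, and who perceive infection probabilities through inverse S-shaped weighting functions. Hota and Sundaram proved that a pure equilibrium exists in the uncorrelated degree-based model if the weighting functions share an inflection point $m$ and the players share a per-unit cost above $1/(1-m)$. We allow any strongly connected weighted network, with degrees $d_k$ and heterogeneous costs $c_k$. A pure equilibrium exists if every product $c_kd_k$ is at least $\min_t w(t)/t<1$ when the players share a weighting function $w$, at least $1$ when they share only an inflection point, and at least an explicit constant below $2$, determined by the largest inflection point, in general. None of these thresholds can be lowered, even in degree-based models with two degrees. Under the same conditions, the equilibrium is unique in the uncorrelated degree-based model. It is unique on every strongly connected network if, in addition, all inflection points are at least $6-4\sqrt2$, as they are for Prelec weighting.
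\end{abstract}

\section{Introduction}
\label{section:introduction}

Protection against a disease or a computer virus is usually paid for by individuals, while its benefits spread through a network. These individuals also tend to overweight small probabilities and underweight large ones \citep{kahneman1979,prelec1998}. Such distortions make perceived costs nonconvex, so the resulting game need not have a pure equilibrium. This paper determines which levels of protection cost guarantee one when players choose curing rates against a Susceptible-Infected-Susceptible (SIS) epidemic.

\citet{omic2009} introduced the curing rate game for players with correct perceptions, using the N-Intertwined Mean-Field Approximation (NIMFA) of \citet{vanmieghem2009}. Their existence argument uses convexity of a node's infection probability in its own curing rate. \citet{vanmieghem2013} assert this convexity and point out that it can fail with respect to the rates of other nodes.

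The closest work to ours is that of \citet{hota2018}, who regard this convexity as unavailable under the NIMFA and adopt the degree-based mean-field (DBMF) approximation of \citet{pastor2001}. They introduce probability weighting into the game. Their main existence result for it (Proposition~4 there) assumes that all weighting functions have the same inflection point $m$, and that all players have the same per-unit cost $c_0>1/(1-m)$. At such costs, no affordable curing rate reaches the concave part of a weighting function. Related work considers discrete protective actions, such as vaccination or the adoption of a safeguard \citep{trajanovski2015,hota2019,satapathi2024}. We know of no later result that weakens the above hypotheses or shows that a cost condition is needed.

We work on an arbitrary strongly connected weighted network, which covers both approximations. Let $c_k$ and $d_k$ be the per-unit cost and the weighted degree of player $k$. Theorem~\ref{thm:existence} gives a pure equilibrium whenever every $c_kd_k$ is at least the following threshold.
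\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Inverse S-shaped weighting functions & Threshold\\
\hline
all equal to $w$ & $\min_{0<t\le1}w(t)/t$\\
common inflection point & $1$\\
inflection points at most $m$, where $m\le 1/2$ & $1+m/(4(1-m))$\\
inflection points at most $m$, where $m\ge 1/2$ & $1+m^2$\\
\hline
\end{tabular}
\end{center}
At these costs, players may be able to reach the concave part of their weighting functions, so we must control global deviations in a nonconvex problem. Every entry of the table is best possible, already for DBMF models with degrees $1$ and $2$ (Corollary~\ref{cor:sharp}). Under the same cost conditions, Theorem~\ref{thm:uniqueness} shows that the equilibrium is unique in the DBMF model, and also on general strongly connected networks when all inflection points are at least $6-4\sqrt2\approx0.343$.

For instance, with Prelec weighting the earlier result requires a common cost above $e/(e-1)\approx1.58$ and gives existence in the DBMF model. We obtain existence and uniqueness on every strongly connected network whenever $c_k\ge1/d_k$ for all $k$. Along the way we give a short independent proof of the convexity asserted by \citet{vanmieghem2013}, which allows directed edges and self-loops.

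\section{Preliminaries}
\label{section:prelim}

\subsection{Nonlinear probability weighting}

A \emph{weighting function} is a continuous nondecreasing map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. We formalize the inverse S-shape as follows.

\begin{assumption}\label{ass:w}
The weighting function $w$ is strictly increasing and is differentiable on $(0,1)$, with $w'(t)\to\infty$ as $t\to0$ and as $t\to1$. There is an \emph{inflection point} $m\in(0,1)$ such that $w$ is strictly concave on $[0,m]$ and strictly convex on $[m,1]$.
\end{assumption}

\citet{hota2018} also require $w''(m)=0$ and $w'(m)<1$. The inverse S-shaped functions that we construct in Section~\ref{sub:sharp} are smooth on $(0,1)$ and have these properties too.

Our thresholds involve two constants. The first is
\begin{equation}\label{eq:mu}
\mu(w):=\min_{0<t\le1}\frac{w(t)}{t}.
\end{equation}
Under Assumption~\ref{ass:w}, the ratio $w(t)/t$ has negative derivative on $(0,m]$ and is below $1$ just to the left of $1$. Hence $0<\mu(w)<1$, and the minimum is attained at a point $z(w)\in(m,1)$ with $w'(z(w))=\mu(w)$. This point is unique by strict convexity. The convex envelope $\bar w$ of $w$ equals $\mu(w)t$ for $t\le z(w)$, and equals $w(t)$ for $t\ge z(w)$.

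For the function $w(t)=\exp(-(-\ln t)^\alpha)$ of \citet{prelec1998}, with $\alpha\in(0,1)$, we have $m=1/e$ and $\mu(w)=\exp\big(-(1-\alpha)\alpha^{\alpha/(1-\alpha)}\big)$.

The second constant is
\begin{equation}\label{eq:sigma}
\sigma(m):=\begin{cases}\dfrac{m}{4(1-m)}&\text{if }0<m\le\frac12,\\[2mm] m^2&\text{if }\frac12\le m<1.\end{cases}
\end{equation}
The function $\sigma$ is increasing, and $\sigma(m)<m$. Moreover,
\begin{equation}\label{eq:Q}
\frac1{\sigma(m)}=\min_{s\ge1/m}Q_m(s),\qquad Q_m(s):=s^2-\frac{4(1-m)(ms-1)}{m^2}.
\end{equation}
Indeed, the minimum is at $s=2(1-m)/m$ if $m\le\frac12$, and at $s=1/m$ otherwise.

\subsection{Mean-field approximations of the SIS epidemic}

Let $n\ge2$, and let $B=(b_{kj})$ be a nonnegative irreducible $n\times n$ matrix with row sums $d_k>0$. Given curing rates $\delta\in[0,\infty)^n$, the infection probabilities evolve as
\begin{equation}\label{eq:sis}
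\dot x_k=-\delta_kx_k+(1-x_k)(Bx)_k .
\end{equation}
Under the NIMFA, $B$ is the adjacency matrix. Under the DBMF approximation of an uncorrelated network with degree distribution $P$, the indices are the degrees that occur, and
\begin{equation}\label{eq:dbmf}
b_{kj}=kq_j,\qquad q_j=\frac{jP(j)}{\sum_iiP(i)},\qquad d_k=k .
\end{equation}
In this case $B$ has rank one.\footnote{\citet{hota2018} define $q_j$ with the average degree minus one in the denominator. This multiplies $B$ by a constant larger than $1$. It only increases $d_k$, so our sufficient conditions apply under that convention too.}

Define $T_k(y):=(By)_k/(\delta_k+(By)_k)$, with $T_k\equiv1$ if $\delta_k=0$. The map $T$ is continuous and order preserving on $[0,1]^n$. Its iterates from the all-ones vector decrease to a stationary state of \eqref{eq:sis}, which we denote by $x(\delta)$. The next lemma shows that $x(\delta)$ is the endemic state when there is one, and is zero otherwise. These facts are classical (see \citealp{lajmanovich1976}); we include a proof that allows zero curing rates.

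\begin{lemma}\label{lem:state}
The state $x(\delta)$ is the largest $y\in[0,1]^n$ such that
\begin{equation}\label{eq:sub}
\delta_ky_k\le(1-y_k)(By)_k\quad\text{for all }k.
\end{equation}
Every nonzero stationary state in $[0,1]^n$ is strictly positive and equals $x(\delta)$. The map $\delta\mapsto x(\delta)$ is nonincreasing and continuous.
\end{lemma}
\begin{proof}
Condition \eqref{eq:sub} says that $y\le T(y)$, so such a $y$ lies below all iterates from the all-ones vector. This proves the first claim and monotonicity.

Let $y\ne0$ be stationary. If $y_k=0$, then $(By)_k=0$, so irreducibility forces $y$ to be strictly positive. Write $x=x(\delta)\ge y$. If $x\neq y$, an index $k$ maximizing $x_k/y_k$ gives the contradiction
\[
\delta_k=(1-x_k)\frac{(Bx)_k}{x_k}<(1-y_k)\frac{(By)_k}{y_k}=\delta_k .
\]

Finally, let $\delta^\nu\to\delta$. Every limit point of $x(\delta^\nu)$ satisfies \eqref{eq:sub}, and so is at most $x(\delta)$. If $x(\delta)\neq0$ and $\theta\in(0,1)$, then $\theta x(\delta)$ satisfies all inequalities in \eqref{eq:sub} strictly. Hence $x(\delta^\nu)\ge\theta x(\delta)$ for large $\nu$, which proves continuity.
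\end{proof}

We now compute the curing rate that index $k$ needs in order to have a prescribed infection probability $t\in(0,1]$. Fix $k$ and the other rates $\delta_{-k}$. Hold the $k$th coordinate at $t$, and iterate the others:
\begin{equation}\label{eq:iterate}
y_k^\nu(t)=t,\qquad y^0_j(t)=1,\qquad y_j^{\nu+1}(t)=T_j(y^\nu(t))\quad(j\ne k).
\end{equation}
The iterates are strictly positive and decrease to a limit $y(t)$. This limit is strictly positive, because $y_k(t)>0$ and $y_j(t)=0$ would imply $(By(t))_j=0$. Define
\begin{equation}\label{eq:D}
\rho_j(t):=\frac{y_j(t)}t,\qquad f(t):=(By(t))_k,\qquad \phi(t):=\frac{f(t)}t,\qquad D(t):=(1-t)\phi(t).
\end{equation}
We suppress the dependence of these functions on $k$ and $\delta_{-k}$. Their values at $t=0$ are defined as right limits, which may be infinite.

\begin{lemma}\label{lem:clamp}
The functions in \eqref{eq:D} are continuous on $(0,1]$ and differentiable on $(0,1)$. They have the following properties.
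\begin{enumerate}
\item The function $f$ is concave and nondecreasing. The functions $\phi$, $D$ and $\rho_j$ ($j\ne k$) are convex and strictly decreasing.
\item For $t\in(0,1]$, we have $x(D(t),\delta_{-k})=y(t)$. For $\delta_k\ge D(0)$, we have $x(\delta_k,\delta_{-k})=0$.
\item If $\ell\in(0,1)$ and $\delta_j\le d_j(1-\ell)$ for all $j\ne k$, then $f(\ell)\ge d_k\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $T_j$ is concave and nondecreasing. By induction and passage to the limit, so is each $y_j$, and hence so is $f$. In particular, these functions are continuous on $(0,1]$.

Next put $r^\nu_j(t):=t/y^\nu_j(t)$. Then $r_k^\nu=1$, and for $j\ne k$,
\[
r_j^0(t)=t,\qquad r_j^{\nu+1}(t)=t+\delta_j\Big(\sum_i\frac{b_{ji}}{r_i^\nu(t)}\Big)^{-1}.
\]
A weighted harmonic mean is concave and nondecreasing on the positive orthant. By induction, $r_j^\nu(t)-t$ is therefore concave and nondecreasing for $j\ne k$. It follows that the limit $1/\rho_j$ is positive, concave and strictly increasing, so $\rho_j$ is convex and strictly decreasing. Since $\rho_k=1$ and $b_{kj}>0$ for some $j\ne k$, the function $\phi=\sum_jb_{kj}\rho_j$ is convex and strictly decreasing. The same holds for $D$, which is a product of two nonnegative, strictly decreasing, convex functions.

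At any $t\in(0,1)$, the jump of $y_j'$ is $t$ times the jump of $\rho_j'$. The first jump is nonpositive and the second is nonnegative, so both vanish. This proves differentiability.

By construction, $y(t)$ is a nonzero stationary state for the rates $(D(t),\delta_{-k})$. Lemma~\ref{lem:state} gives the first claim of part~2, and the second follows by monotonicity. Under the hypothesis of part~3, if all coordinates of $y$ are at least $\ell$, then $T_j(y)\ge\ell$ for $j\ne k$. Thus all coordinates of $y(\ell)$ are at least $\ell$.
\end{proof}

We will also need a formula for $D'$. For $x\in(0,1]^n$, let $M$ be the stochastic matrix with entries $M_{ji}:=b_{ji}x_i/(Bx)_j$, and let $h$ solve
\begin{equation}\label{eq:h}
h_k=0,\qquad h_j=x_j+(1-x_j)(Mh)_j\quad(j\ne k).
\end{equation}
The right side is a contraction in the maximum norm and preserves $[0,1]^n$. Hence $h$ is unique, depends smoothly on $x$, and satisfies $x_j\le h_j\le1$ for $j\ne k$. Set
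\begin{equation}\label{eq:Lambda}
\Lambda_k(x):=\sum_jb_{kj}\frac{x_j}{x_k}\Big(1+(1-x_k)\frac{h_j}{x_k}\Big).
\end{equation}

\begin{lemma}\label{lem:derivative}
For $t\in(0,1)$, we have $-D'(t)=\Lambda_k(y(t))$. In particular,
\begin{equation}\label{eq:Dbounds}
\phi(t)+(1-t)\sum_{j\ne k}b_{kj}\rho_j(t)^2\le-D'(t)\le\frac{d_k}{t^2}.
\end{equation}
\end{lemma}
\begin{proof}
Differentiating $y_j=T_j(y)$ gives $y_j'/y_j=(1-y_j)(By')_j/(By)_j$ for $j\ne k$. Hence the numbers $1-ty_j'/y_j$ solve \eqref{eq:h} at $x=y(t)$. Therefore $\rho_j'=-\rho_jh_j/t$, and $-D'=\phi-(1-t)\phi'$ equals \eqref{eq:Lambda}. The bounds follow from $y_j\le h_j\le1$ for $j\neq k$.
\end{proof}

\section{Strategic Choice of Curing Rates}
\label{section:curing}

\subsection{Equilibria without probability weighting}

Each index $k$ is a player with a weighting function $w_k$ and a per-unit cost $c_k>0$. She chooses $\delta_k\ge0$ to minimize
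\begin{equation}\label{eq:cost}
J_k(\delta):=w_k(x_k(\delta))+c_k\delta_k .
\end{equation}
Correct perception corresponds to $w_k(t)=t$.

\begin{definition}
A profile $\delta$ is an \emph{equilibrium} if, for every $k$, the rate $\delta_k$ minimizes $J_k(\cdot,\delta_{-k})$.
\end{definition}

The rate $0$ costs exactly $1$, so all best responses lie in $[0,1/c_k]$. Restricting the strategies to these intervals does not change the equilibria. For the matrix \eqref{eq:dbmf}, we thus recover the degree based equilibria of \citet{hota2018}.

By Lemma~\ref{lem:clamp}, the best responses to $\delta_{-k}$ are exactly the rates $D(t)$ for which $t$ minimizes
\begin{equation}\label{eq:G}
G_k(t):=w_k(t)+c_kD(t),\qquad t\in[0,1].
\end{equation}

\begin{proposition}\label{prop:convex}
The infection probability $x_k(\delta_k,\delta_{-k})$ is convex in $\delta_k\in[0,\infty)$. If all weighting functions are convex, and in particular if all perceptions are correct, then an equilibrium exists for all positive costs.
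\end{proposition}
\begin{proof}
For $t\in[0,1]$, Lemma~\ref{lem:clamp} shows that $x_k(\delta_k,\delta_{-k})\le t$ if and only if $\delta_k\ge D(t)$. The set of such pairs $(\delta_k,t)$ is convex, which proves the first claim. If $w_k$ is convex, then $J_k$ is convex in $\delta_k$. It is also continuous on $\prod_j[0,1/c_j]$. A game with compact convex strategy sets and continuous costs, each convex in the player's own strategy, has a pure equilibrium \citep{rosen1965}.
\end{proof}

\subsection{Equilibria under probability weighting}

Suppose now that $w_k$ satisfies Assumption~\ref{ass:w} with inflection point $m_k$. By \eqref{eq:Dbounds}, $G_k'$ is positive near $1$, so $t=1$ never minimizes $G_k$. This was observed for the DBMF model by \citet[Proposition~5]{hota2018}.

The next lemma keeps best responses out of the concave part of $w_k$, even when the player can afford to reach it.

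\begin{lemma}\label{lem:concave}
Let $w_k$ satisfy Assumption~\ref{ass:w}, and suppose that $c_k\phi(\sigma(m_k))\ge1$. Then $G_k$ has a unique minimizer, which lies in $[m_k,1)$.
\end{lemma}
\begin{proof}
Drop the subscript $k$ and write $\sigma=\sigma(m)$. Since $G$ is strictly convex on $[m,1]$, it suffices to exclude minimizers in $[0,m)$. The point $0$ is excluded because $G(0)=c\phi(0)>c\phi(\sigma)\ge1=G(1)$.

Suppose that $t\in(0,m)$ is a minimizer. Let $s\mapsto\eta+\beta s$ be the tangent to the concave function $cf$ at $t$. Then $\eta=-ct^2\phi'(t)\ge0$ and $\eta+\beta\sigma\ge cf(\sigma)\ge\sigma$, so
\begin{equation}\label{eq:tangent}
1-\beta\le\eta/\sigma .
\end{equation}
The first-order condition gives $p:=w'(t)=\beta+\eta/t^2$.

Take $\hat t\in(m,1]$, and put $\tau:=(\hat t-m)/(1-m)\in(0,1]$. Strict concavity on $[0,m]$ gives $w(t)>pt$ and $w(m)-w(t)\le p(m-t)$. Together with convexity on $[m,1]$, these yield
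\begin{align*}
w(\hat t)-w(t)&\le\tau(1-w(t))+(1-\tau)(w(m)-w(t))\\
&<\tau(1-pt)+(1-\tau)p(m-t)=\tau(1-p)+p(\hat t-t).
\end{align*}
Since $cf$ lies below its tangent,
\[
cD(\hat t)-cD(t)\le\eta\Big(\frac1{\hat t}-\frac1t\Big)-\beta(\hat t-t).
\]
Adding these inequalities and using \eqref{eq:tangent}, we obtain
\begin{equation}\label{eq:deviation}
G(\hat t)-G(t)<\eta\tau\left[\frac1\sigma-\frac1{t^2}+\frac{(\hat t-t)^2}{\tau t^2\hat t}\right].
\end{equation}

If $t\ge m/(2-m)$, choose $\hat t=mt/(2t-m)\in(m,1]$. Then
\[
\hat t-m=\frac{m(m-t)}{2t-m},\qquad \hat t-t=\frac{2t(m-t)}{2t-m},
\]
and the bracket in \eqref{eq:deviation} equals $1/\sigma-Q_m(1/t)$. If $t<m/(2-m)$, choose $\hat t=1$. The bracket is then
\[
\frac1\sigma-\frac2t+1<\frac1\sigma-\Big(\frac4m-3\Big)=\frac1\sigma-Q_m\Big(\frac2m-1\Big).
\]
In both cases the bracket is nonpositive by \eqref{eq:Q}. Hence $G(\hat t)<G(t)$, a contradiction.
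\end{proof}

To apply this lemma, we need the other players' curing rates to be small enough. The required bound involves the same function $\sigma$.

\begin{lemma}\label{lem:rate}
Let $w_k$ satisfy Assumption~\ref{ass:w}, and let $c_kd_k\ge1$. If $t\in[m_k,1)$ minimizes $G_k$, then $D(t)\le d_k(1-\sigma(t))$.
\end{lemma}
\begin{proof}
Put $u:=D(t)/d_k$ and $s:=1-t$. The first-order condition and convexity on $[t,1]$ give $-c_kD'(t)=w_k'(t)\le1/s$. Hence $-sD'(t)/d_k\le1$.

Suppose that $\kappa>0$ satisfies $\rho^2\ge\kappa(\rho-1)$ for all $\rho\in[0,1/t]$. Since $\rho_k=1$ and $\rho_j(t)\le1/t$, we have $\sum_{j\ne k}b_{kj}\rho_j(t)^2\ge\kappa(\phi(t)-d_k)$. Then \eqref{eq:Dbounds} gives $u+\kappa s(u-s)\le1$, that is,
\begin{equation}\label{eq:kappa}
1-u\ge\frac{\kappa st}{1+\kappa s}.
\end{equation}

If $t\le\frac12$, take $\kappa=4$. Since $16s^2\ge1+4s$, we obtain $1-u\ge t/(4s)=\sigma(t)$.

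If $t>\frac12$ and $t(1+t)\le1$, take $\kappa=1/(st)$. This is allowed because $\rho^2-\kappa(\rho-1)=(\rho-1/t)(\rho-1/s)$ and $1/t<1/s$. Now \eqref{eq:kappa} gives $1-u\ge t/(1+t)\ge t^2=\sigma(t)$.

Finally, if $t(1+t)>1$, then $f(t)\le d_k$ gives $u\le s/t<s(1+t)=1-\sigma(t)$.
\end{proof}

The last ingredient is a lower bound on equilibrium infection probabilities. We state it so that it applies both to $w_k$ and to its convex envelope.

\begin{lemma}\label{lem:floor}
Consider arbitrary weighting functions. Suppose that for every $k$ there are $\mu_k\le c_kd_k$ and $z_k\in(0,1)$ such that $w_k(t)\ge\mu_kt$ on $[0,1]$, with equality at $z_k$. Then every equilibrium satisfies $\min_jx_j\ge\min_jz_j$.
\end{lemma}
\begin{proof}
There is a player $k$ with $x_k=\min_jx_j$ and $\delta_k\ge d_k(1-x_k)$. If $x\ne0$, this follows from stationarity and $(Bx)_k\ge d_kx_k$. If $x=0$ and $\delta_j<d_j$ for all $j$, then a small positive constant vector would satisfy \eqref{eq:sub}, contradicting Lemma~\ref{lem:state}.

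Suppose that $x_k<z_k$. Since $\delta_k=D(x_k)$, we have $\phi(x_k)\ge d_k$. As $\phi$ is strictly decreasing,
\[
G_k(z_k)-G_k(x_k)<\mu_k(z_k-x_k)-c_k\phi(x_k)(z_k-x_k)\le0,
\]
which is impossible at an equilibrium.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:existence}
Let $B$ be nonnegative and irreducible, and let each $w_k$ satisfy Assumption~\ref{ass:w} with inflection point $m_k$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] For some $w$, we have $w_k=w$ and $c_kd_k\ge\mu(w)$ for all $k$.
\item[(b)] For some $m\in(0,1)$, we have $m_k=m$ and $c_kd_k\ge1$ for all $k$.
\item[(c)] For some $m\in(0,1)$, we have $m_k\le m$ and $c_kd_k\ge1+\sigma(m)$ for all $k$.
\end{enumerate}
Then an equilibrium exists, and every equilibrium satisfies $m_k\le x_k<1$ for all $k$.
\end{theorem}
\begin{proof}
In case (a), replace $w$ by its convex envelope $\bar w$. The resulting game has an equilibrium by Proposition~\ref{prop:convex}. At this equilibrium, Lemma~\ref{lem:floor} gives $x_k\ge z(w)$ for all $k$, so $\bar w(x_k)=w(x_k)$. Restoring $w$ leaves the costs at this profile unchanged and does not lower the cost of any deviation. The profile is therefore an equilibrium of the original game.

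For the other cases, write $\sigma=\sigma(m)$. Put $\ell:=\sigma$ in case (b), and $\ell:=\sigma/(1+\sigma)$ in case (c). In both cases, $\ell\le\sigma$ and $c_kd_k\ell\ge\sigma$. Let $\mathcal K:=\prod_k[0,d_k(1-\ell)]$. For $\delta\in\mathcal K$ and any player $k$, Lemma~\ref{lem:clamp} gives
\[
c_k\phi(\sigma(m_k))\ge c_k\phi(\sigma)\ge\frac{c_kf(\ell)}\sigma\ge\frac{c_kd_k\ell}\sigma\ge1 .
\]
By Lemma~\ref{lem:concave}, she has a unique best response $D(t)$, and $t\in[m_k,1)$.

In case (b), Lemma~\ref{lem:rate} gives $D(t)\le d_k(1-\sigma(t))\le d_k(1-\ell)$. In case (c), we have $D(t)\le1/c_k\le d_k(1-\ell)$. The best response map therefore sends $\mathcal K$ into itself. It is continuous, because each of its coordinates is the unique minimizer of a jointly continuous function over a fixed compact interval. Brouwer's theorem gives an equilibrium.

Now consider any equilibrium. We have already seen that $x_k<1$. In cases (a) and (b), Lemma~\ref{lem:floor} applies with $\mu_k=\mu(w_k)$ and $z_k=z(w_k)$, and every $z_k$ exceeds the common inflection point. In case (c), every equilibrium lies in $\prod_k[0,1/c_k]\subseteq\mathcal K$, where we have shown that best responses satisfy $t\ge m_k$.
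\end{proof}

\begin{remark}
Proposition~4 of \citet{hota2018} is contained in part~(b), since its hypotheses give $c_kd_k\ge c_0>1/(1-m)>1$. By part~(c), the condition $c_kd_k\ge2$ for all $k$ suffices for any weighting functions satisfying Assumption~\ref{ass:w}.
\end{remark}

Since all equilibria lie in the convex parts of the weighting functions, we can compare them through their first-order conditions.

\begin{theorem}\label{thm:uniqueness}
Under the hypotheses of Theorem~\ref{thm:existence}, the equilibrium is unique if $B$ has rank one, as in the DBMF model, or if $m_k\ge6-4\sqrt2$ for all $k$.
\end{theorem}
\begin{proof}
A strictly positive stationary state determines the curing rates. Suppose, then, that there are two distinct equilibrium states $x^0$ and $x^1$. By Lemma~\ref{lem:derivative}, both satisfy
\begin{equation}\label{eq:foc}
w_j'(x_j)=c_j\Lambda_j(x)\quad\text{for all }j.
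\end{equation}
Let $L:=\max_j|\ln(x^1_j/x^0_j)|>0$ and $\xi_j:=L^{-1}\ln(x_j^1/x_j^0)\in[-1,1]$. After exchanging the two states if necessary, we have $\xi_k=1$ for some $k$. Consider the path with coordinates $x_j=x_j^0e^{s\xi_j}$, for $s\in[0,L]$. Along it, $m_j\le x_j<1$, the coordinate $x_k$ increases, and every ratio $x_j/x_k$ is nonincreasing. We show that $\Lambda_k$ is nonincreasing along the path. This contradicts \eqref{eq:foc}, because $w_k'$ is strictly increasing on $[m_k,1)$. Write $H_j:=(Mh)_j$, with $h$ as in \eqref{eq:h}.

First let $B$ have rank one, so that $b_{ji}=d_jq_i$ for a positive probability vector $q$. All $H_j$ then have a common value $H$. Multiplying \eqref{eq:h} by $q_jx_j$ and summing over $j\ne k$ gives $H=S/(q_kx_k+S)$, where $S:=\sum_{j\ne k}q_jx_j^2$. Consequently,
\[
\Lambda_k(x)=\frac{(Bx)_k}{x_k}\left(1+\frac{1-x_k}{x_k+q_kx_k^2/S}\right).
\]
Both factors are positive and nonincreasing along the path.

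Now let all $m_j$ be at least $\ell:=6-4\sqrt2$. By \eqref{eq:Lambda}, it suffices to show that each $h_j/x_k$ is nonincreasing. This means $\dot h_j\le h_j$, where the dot denotes $d/ds$. Since $\dot M_{ji}=M_{ji}(\xi_i-(M\xi)_j)$ and $\xi_k=1$,
\[
C_j:=(\dot Mh)_j=\sum_{i\ne k}M_{ji}(1-\xi_i)(H_j-h_i).
\]
We claim that $(1-x_j)C_j\le x_jH_j$. For $i\ne k$ we have $h_i\in[\ell,1]$, so $C_j\le0$ if $H_j\le\ell$. If $H_j>\ell$, convexity in $h_i$ gives
\[
\max\{H_j-h_i,0\}\le\frac{(H_j-\ell)(1-h_i)}{1-\ell}\qquad(i\ne k).
\]
Using $0\le1-\xi_i\le2$ and $x_j\ge\ell$, we obtain
\[
(1-x_j)C_j\le2(H_j-\ell)(1-H_j)\le\ell H_j\le x_jH_j .
\]
The middle inequality holds because the quadratic $2H^2-(2+\ell)H+2\ell$ has discriminant $\ell^2-12\ell+4=0$. This proves the claim.

Differentiating \eqref{eq:h} and then subtracting \eqref{eq:h}, we find for $j\ne k$ that
\begin{align*}
\dot h_j-h_j&=x_j\xi_j(1-H_j)-x_j+(1-x_j)C_j+(1-x_j)\big(M(\dot h-h)\big)_j\\
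&\le(1-x_j)\big(M(\dot h-h)\big)_j .
\end{align*}
Also $\dot h_k-h_k=0$. Since $M$ is stochastic and $x_j>0$, the largest coordinate of $\dot h-h$ cannot be positive.
\end{proof}

\noindent\textbf{Discussion}: Since $1/e>6-4\sqrt2$, Theorem~\ref{thm:uniqueness} covers Prelec weighting for every irreducible $B$. Players with arbitrary Prelec parameters $\alpha_k\in(0,1)$ have exactly one equilibrium if $c_k\ge1/d_k$ for all $k$. If they all have $\alpha=\frac12$, then $c_k\ge e^{-1/4}/d_k\approx0.779/d_k$ suffices. In particular, any fixed positive cost is covered once the minimum degree is large enough.

\subsection{Nonexistence of equilibria in networks with two degrees}
\label{sub:sharp}

We now show that the thresholds in Theorem~\ref{thm:existence} cannot be lowered. Consider the DBMF model \eqref{eq:dbmf} with degrees $1$ and $2$, where $q_1=1-q$ and $q_2=q$. Every $q\in(0,1)$ arises from a degree distribution. Write $u_k:=\delta_k/k$ and $v:=(1-q)x_1+qx_2$. Player $k$ pays $w_k(x_k)+kc_ku_k$. Whenever $v>0$, we have
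\begin{equation}\label{eq:two}
x_k=\frac v{u_k+v},\qquad\frac{1-q}{u_1+v}+\frac q{u_2+v}=1 .
\end{equation}

In the first construction, player~1 is almost indifferent between eradicating the epidemic and tolerating it. If she eradicates it, player~2 cures very little, which makes eradication too expensive. If she tolerates it, player~2 cures enough to make eradication worthwhile.

\begin{proposition}\label{prop:sharpa}
Let $w_1=w_2=w$ satisfy Assumption~\ref{ass:w}. There is $K>0$ such that, for all sufficiently small $q>0$, the game with common cost $c_1=c_2=\mu(w)-Kq$ has no equilibrium.
\end{proposition}
\begin{proof}
Write $\mu=\mu(w)$ and $z=z(w)$. Choose $\bar t\in(0,1)$ such that $t^2w'(t)>2$ on $(\bar t,1)$, and set
\[
u_0:=\frac{z(1-\bar t)}2,\qquad K:=\frac{2+2/u_0}z,\qquad c:=\mu-Kq .
\]
Suppose that equilibria exist along a sequence $q\to0$. For player~1 we have $\phi=1-q+q\rho_2$, and therefore
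\begin{equation}\label{eq:G1}
G_1(t)=c+\big(w(t)-\mu t\big)+Kqt+cq(1-t)\big(\rho_2(t)-1\big).
\end{equation}
Since $\rho_2(z)\le1/z$, optimality gives $G_1(x_1)\le G_1(z)\le c+q(K+1/z)$. It follows from \eqref{eq:G1} that $w(x_1)-\mu x_1\to0$ and that $(1-x_1)\rho_2(x_1)$ is bounded. Along a subsequence, either $x_1\to0$ or $x_1\to z$.

Suppose that $x_1\to0$. Then $u_1=(1-x_1)\phi(x_1)\ge(1-x_1)(1-q)$, so $\liminf u_1\ge1$. Let player~2 deviate to a fixed $u_2'=\epsilon>0$. The resulting value $v'$ of $v$ satisfies $v'\le v'/(u_1+v')+q$, which forces $v'\to0$. Her infection probability after the deviation is at most $v'/\epsilon\to0$. Optimality thus gives $2cu_2\le2c\epsilon+o(1)$. Since $\epsilon$ is arbitrary, $u_2\to0$. On the other hand, for player~1 and every $t>0$,
\[
\rho_2(t)=\frac{\phi(t)}{u_2+f(t)}\ge\frac{1-q}{u_2+t+q}.
\]
The lower bound extends to $t=0$ by taking limits. Hence $(1-x_1)\rho_2(x_1)\to\infty$, a contradiction.

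Suppose instead that $x_1\to z$. Then $v\to z$, and eventually $x_2\in(0,1)$. Player~2's first-order condition and \eqref{eq:Dbounds} give $x_2^2w'(x_2)\le2c<2$, so $x_2\le\bar t$. Thus $u_2=v(1-x_2)/x_2\ge u_0$ for small $q$. Let player~1 deviate to $u_1'=1+2q/u_0$. For $q\le u_0/2$ we have $(1-q)/u_1'+q/u_2\le1$, so \eqref{eq:two} has no positive solution and the epidemic dies out. The deviation therefore costs at most $c+2q/u_0$. But \eqref{eq:G1} gives $G_1(x_1)\ge c+q(Kx_1-1)$, and $Kx_1-1\to1+2/u_0$. The deviation is profitable for small $q$, again a contradiction.
\end{proof}

When inflection points differ, equilibria can fail to exist at higher costs. In the next construction, player~1 keeps her infection probability at a fixed level, while the best response of player~2 jumps across her inflection point.

\begin{proposition}\label{prop:sharpc}
Let $m\in(0,1)$ and $1<A<1+\sigma(m)$. There is a game on two degrees that has no equilibrium, in which $c_kd_k\ge A$ and $w_k$ satisfies Assumption~\ref{ass:w} with $m_k\le m$, for $k=1,2$.
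\end{proposition}
\begin{proof}
Choose $\ell$ with $A-1<A\ell<\sigma(m)$. Then $0<\ell<m$ and $A(1-\ell)<1$. Next choose $p>p'>0$ such that
\begin{equation}\label{eq:slopes}
mp+(1-m)p'=1,\qquad m\big(\sqrt p+\sqrt{p'}\big)>2\sqrt{A\ell}.
\end{equation}
If $m<\frac12$, take $p=(1-m)/m$ and $p'=1/p$, for which $m(\sqrt p+\sqrt{p'})=2\sqrt{\sigma(m)}$. If $m\ge\frac12$, take $p$ and $p'$ close to $1$, so that this expression is close to $2m=2\sqrt{\sigma(m)}$.

We first use the piecewise linear weighting functions
\[
\omega_1(t):=\frac{\max\{t-\ell,0\}}{1-\ell},\qquad\omega_2(t):=\min\{pt,\;1-p'+p't\}.
\]
The two pieces of $\omega_2$ meet at $t=m$. Let $c_1=A$ and $c_2=a/2$, where $a\ge A$ is a parameter.

\emph{Step 1: the form of an equilibrium.} The function $G_1$ is strictly decreasing on $[0,\ell]$. On $[\ell,1)$, formula \eqref{eq:Lambda} with $k=1$ gives $-D'\le1+q/\ell^2$. Take $q$ so small that $A(1+q/\ell^2)<1/(1-\ell)$. Then $G_1$ is strictly increasing on $[\ell,1]$, and every equilibrium satisfies
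\begin{equation}\label{eq:pinned}
x_1=\ell,\qquad v=(1-q)\ell+qx_2,\qquad u_1=\frac{v(1-\ell)}\ell .
\end{equation}
Moreover, $x_2\ne m$, because the derivative of $G_2$ jumps downward at $m$.

\emph{Step 2: the extreme values of $a$.} We claim that for $a=A$ and small $q$, every equilibrium has $x_2<m$. Otherwise, take equilibria with $x_2>m$ along a sequence $q\to0$. By \eqref{eq:pinned}, $v\to\ell$ and $u_1\to1-\ell$. Player~2 pays
\[
1-p'+p'x_2+Av\Big(\frac1{x_2}-1\Big)\ge1-p'+2\sqrt{A\ell p'}-A\ell-o(1).
\]
Let her deviate to the infection probability $t_0:=\sqrt{A\ell/p}$, which is below $m$ by \eqref{eq:slopes}. The resulting $v'$ satisfies $v'=(1-q)v'/(u_1+v')+qt_0$, so $\limsup v'\le\ell$. The deviation therefore costs at most $2\sqrt{A\ell p}-A\ell+o(1)$. Since $1-p'=m(p-p')$, she saves at least
\[
\big(\sqrt p-\sqrt{p'}\big)\Big(m\big(\sqrt p+\sqrt{p'}\big)-2\sqrt{A\ell}\Big)-o(1),
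\]
which is positive for small $q$. This proves the claim, and we fix such a $q$.

At any equilibrium, $1/a\ge u_2\ge(1-q)\ell(1-x_2)$. Hence there is $\bar a>A$ such that every equilibrium for $a=\bar a$ has $x_2>m$.

\emph{Step 3: each $a$ admits at most one equilibrium.} Suppose that player~1 uses $u>0$ and that player~2 selects the infection probability $t\in(0,1]$. The resulting value $V=V(t,u)$ of $v$ is the positive root of $(1-q)/(u+V)+qt/V=1$. Player~2 pays $g(t,u):=\omega_2(t)+a(1-t)V/t$. Implicit differentiation gives
\[
-\frac{\partial g}{\partial u}=\frac{a(1-t)}{t+q/\big((1-q)\rho_1(t)^2\big)},\qquad\text{where }\rho_1(t)=\frac{V}{t(u+V)}.
\]
By Lemma~\ref{lem:clamp} with $k=2$, the function $\rho_1$ is decreasing, so $-\partial g/\partial u$ is strictly decreasing in $t$.

By \eqref{eq:pinned}, two distinct equilibria would have values $t<t'$ of $x_2$ and corresponding values $u<u'$ of $u_1$. Integrating over $[u,u']$ gives
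\[
g(t,u)-g(t,u')>g(t',u)-g(t',u').
\]
This contradicts the sum of the optimality conditions $g(t,u)\le g(t',u)$ and $g(t',u')\le g(t,u')$.

\emph{Step 4: some $a$ admits no equilibrium.} Consider the set of $a\in[A,\bar a]$ that admit an equilibrium with $x_2\le m$, and the set that admit one with $x_2\ge m$. Both sets are closed, because equilibria are bounded and costs and states are continuous. They are disjoint by Steps 1 and 3. If they covered $[A,\bar a]$, both would be nonempty by Step~2, contradicting connectedness. Fix an $a$ that belongs to neither set.

\emph{Step 5: smoothing.} For $b\in(0,1)$, let $W_b$ be the distribution function on $[0,1]$ with density proportional to $t^{-b}(1-t)^{b-1}$. This density has logarithmic derivative $(t-b)/(t(1-t))$ and diverges at both endpoints. Hence $W_b$ satisfies Assumption~\ref{ass:w} with inflection point $b$.

Put $m_1:=\ell$ and $m_2:=m$. Approximate $\omega_k'$ in $L^1$ by smooth probability densities $\gamma_k^\nu$ that are nonincreasing on $[0,m_k]$ and nondecreasing on $[m_k,1]$. To obtain these, smooth the upward jump of $\omega_1'$ just to the right of $\ell$, smooth the downward jump of $\omega_2'$ just to the left of $m$, and normalize. The functions
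\[
w_k^\nu(t):=\Big(1-\frac1\nu\Big)\int_0^t\gamma_k^\nu(s)\,ds+\frac1\nu W_{m_k}(t)
\]
satisfy Assumption~\ref{ass:w} with inflection points $m_k$, and converge uniformly to $\omega_k$. Suppose that infinitely many of the corresponding games had equilibria. These lie in $\prod_k[0,1/c_k]$, and by uniform convergence any limit point would be an equilibrium for $\omega_1,\omega_2$. This contradicts Step~4, so the game with weighting functions $w_1^\nu,w_2^\nu$ has no equilibrium for large $\nu$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix any $w$ satisfying Assumption~\ref{ass:w} in part~(a) of Theorem~\ref{thm:existence}, or any $m\in(0,1)$ in part~(b) or~(c). The existence statement becomes false if the threshold is replaced by a smaller constant, even for DBMF models with degrees $1$ and $2$. When the inflection points are unrestricted, the smallest valid threshold is $2$.
\end{corollary}
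\begin{proof}
Propositions~\ref{prop:sharpa} and~\ref{prop:sharpc} cover parts (a) and (c). For part (b), apply Proposition~\ref{prop:sharpa} to $w(t)=(1-\epsilon)t+\epsilon W_m(t)$, which has inflection point $m$ and satisfies $\mu(w)>1-\epsilon$. The last claim follows because $1+\sigma(m)$ increases to $2$ as $m\to1$.
\end{proof}

\section{Conclusion}

We determined the smallest uniform lower bounds on $c_kd_k$ that guarantee a pure equilibrium of the mean-field SIS curing game on all strongly connected networks, for players with a common inverse S-shaped weighting function, a common inflection point, or a common upper bound on their inflection points. Under these bounds, we proved uniqueness for rank-one contact matrices, and for all irreducible contact matrices when the inflection points are at least $6-4\sqrt2$. We do not know whether this last restriction can be removed. Our thresholds are sharp in the worst case over networks, and the counterexamples are degree-based models. Whether smaller thresholds suffice for the NIMFA on simple undirected graphs is not settled here.

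\end{document}
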